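# An Elementary Proof of the Phase Transition in Spectral Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let two arbitrary graphs be joined by independent random edges of probability $p$. Chen and Hero found that spectral clustering on the resulting network changes abruptly at a critical value of $p$. Below it, the Fiedler vector becomes constant on each community. Above it, the sum of the Fiedler vector over each community tends to zero. We give a short proof of their theorem. One identity for the community indicator vector drives both phases, and the only probabilistic estimates we import are Hoeffding's inequality and the normal approximation to the binomial distribution. All limits hold almost surely, entry by entry in the first phase and for the unnormalized sums in the second. The proof gives the exact critical value for all community sizes, and the bounds of Chen and Hero follow at once.

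## I. Introduction

Community detection asks for a division of a network into well-connected groups, using only its edges. Spectral clustering [4] obtains such a division from an eigenvector of the graph Laplacian. This paper concerns the number of random edges between two communities that the method can tolerate.

Let $A$ be the adjacency matrix of a simple graph on $n$ nodes. Write $d_i$ for the degrees, $D=\operatorname{diag}(d_i)$, and $L=D-A$ for the Laplacian. The all-one vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or spectral norm. The algebraic connectivity is

$$\lambda_2(L)=\min_{\|x\|=1,\ \mathbf 1^Tx=0}x^TLx. \tag{1}$$

Any minimizer $y$ is called a Fiedler vector, and it satisfies $Ly=\lambda_2(L)y$. Taking $x$ proportional to $e_i-\mathbf 1/n$ gives Fiedler's bound [3]:

$$\lambda_2(L)\le \tfrac{n}{n-1}\,d_i\le d_i+1\qquad\text{for every node } i. \tag{2}$$

Spectral community detection forms $L$, finds $y$, and splits the entries of $y$ into two groups by K-means.

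We reprove the phase transition theorem of Chen and Hero [1] for this method. Sec. III states the theorem and derives both phases from two estimates, which are proved in Appendices A and B. Sec. IV reads off the bounds on the critical value. Appendices C and D contain complements that the proof does not use.

## II. Related Works

The derivation in [1] starts from a Lagrange multiplier system. It passes to the limit using Latała's theorem [5], Talagrand's inequality [6], and a theorem on singular vectors of perturbed random matrices [7]. Two further variational arguments bound the critical value. None of these steps is needed here. Chen and Hero treat more communities in [2], where Corollary 4 collects the two-community statements that we prove.

For deterministic couplings, a transition in the algebraic connectivity was described by Radicchi and Arenas [8]. The spectrum under uniform all-to-all coupling is computed for equal sizes in [9], [11], and the eigenvector $v$ used below appears in [10]. Rapisardi et al. [12] obtained the main term of (5), and the value $p^*$ in (4), by replacing the random edges with their means. These formulas are therefore not new. We prove that they hold for the random network.

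Comparing a random Laplacian with its mean is standard, and (13) is a one-line instance of the Davis–Kahan argument [13]. That comparison controls eigenvalues and angles, but by itself gives neither (6) nor (7). Entrywise eigenvector estimates for block models were developed in [14], [15]. Bhaskara et al. [16] prove exact recovery for arbitrary clusters of equal size, under sufficient conditions that involve unspecified constant factors. From [15], [16] we take the idea of isolating $D-\lambda_2(L)I$ in the eigenvalue equation.

The rounding in the appendix is a classical way of covering Euclidean and $\ell_1$ balls [17], [18]. We use it to show that the Fiedler vector is asymptotically orthogonal to the degree fluctuations. We do not know of an earlier proof of that estimate.

## III. Network Model and Phase Transition

The communities $V_1,V_2$ have sizes $n_1,n_2$, adjacency matrices $A_1,A_2$, and Laplacians $L_1,L_2$. The whole network has $n=n_1+n_2$ nodes and adjacency matrix

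$$A=\begin{bmatrix}A_1&C\\ C^T&A_2\end{bmatrix}, \tag{3}$$

where the entries of $C$ are independent Bernoulli($p$) variables and $p\in[0,1]$ is fixed. The matrices $A_1,A_2$ are arbitrary and deterministic. Random communities that are independent of $C$ are covered by conditioning.

Limits are taken along a sequence of networks with distinct size pairs $(n_1,n_2)$ and $n_1/n_2\to c\in(0,\infty)$. Different networks in the sequence may depend on each other in any way. Put

$$\beta=\min\{\lambda_2(L_1)+n_2p,\ \lambda_2(L_2)+n_1p\},\qquad p^*=\min\Big\{\frac{\lambda_2(L_1)}{n_1},\frac{\lambda_2(L_2)}{n_2}\Big\}, \tag{4}$$

and let $\lambda_*=\min\{\lambda_2(L_1),\lambda_2(L_2)\}$. Write $y_1,y_2$ for the restrictions of $y$ to $V_1,V_2$.

**Theorem.** *The following hold almost surely, for every choice of Fiedler vectors.*

*(a) For every $p$,*

$$\lambda_2(L)=\min\{np,\beta\}+O(\sqrt{n\log n}). \tag{5}$$

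*(b) Case 1. If $p<\liminf p^*$, then $\lambda_2(L)/n\to p$. With the sign of $y$ suitably chosen,*

$$\Big\|\sqrt{\tfrac{nn_1}{n_2}}\,y_1-\mathbf 1\Big\|_\infty+\Big\|\sqrt{\tfrac{nn_2}{n_1}}\,y_2+\mathbf 1\Big\|_\infty=O\Big(\sqrt{\tfrac{\log n}{n}}\Big). \tag{6}$$

*(c) Case 2. If $p>\limsup p^*$, then $\limsup\lambda_2(L)/n<p$, and*

$$\mathbf 1^Ty_1\to0,\qquad \mathbf 1^Ty_2\to0. \tag{7}$$

*(d) The critical value satisfies*

$$p_{\rm LB}:=\frac{2\lambda_*}{n+|n_1-n_2|}\ \le\ p^*\ \le\ \frac{2\lambda_*}{n-|n_1-n_2|}=:p_{\rm UB}, \tag{8}$$

*with equality throughout when $n_1=n_2$.*

Write $\lambda=\lambda_2(L)$, and let a bar denote expectation. Let $W=A-\bar A$, and let $\delta=W\mathbf 1$ be the vector of degree fluctuations $d_i-\bar d_i$. Let $S$ be the diagonal matrix equal to $1$ on $V_1$ and $-1$ on $V_2$. Appendix A shows that almost surely, for large $n$,

$$\|W\|\le5\sqrt n,\qquad \|\delta\|\le 5n,\qquad \|\delta\|_\infty\le2\sqrt{n\log n}. \tag{9}$$

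Thus $L-\bar L=\operatorname{diag}(\delta)-W$ eventually has norm at most $\varepsilon:=3\sqrt{n\log n}$. Appendix B shows that almost surely

$$\delta^TSy=o(n). \tag{10}$$

The rest of the proof is deterministic.

**The eigenvalue.** Let $v$ equal $n_2/n$ on $V_1$ and $-n_1/n$ on $V_2$. This is the centered indicator of $V_1$, so $v^Ty=\mathbf 1^Ty_1$ and $\|v\|^2=n_1n_2/n$. In $(Lv)_i=\sum_jA_{ij}(v_i-v_j)$, each internal edge contributes $0$ and each external edge contributes $S_{ii}$. Hence

$$Lv=np\,v+S\delta. \tag{11}$$

In particular $\bar Lv=np\,v$. The orthogonal complement of $\mathbf 1$ and $v$ is the space $H$ of vectors that sum to zero on each community. On $H$, the matrix $\bar L$ acts as $\operatorname{diag}(L_1+n_2pI,\ L_2+n_1pI)$, so its least eigenvalue there is $\beta$. Thus $\lambda_2(\bar L)=\min\{np,\beta\}$. By (1), $\lambda$ differs from this by at most $\varepsilon$, which proves (a).

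The two terms in the minimum cross at $p^*$, because

$$\beta-np=\min_{k=1,2}\ n_k\Big(\frac{\lambda_2(L_k)}{n_k}-p\Big). \tag{12}$$

**Case 1.** By (12), $\beta-np=\Omega(n)$. So $|\lambda-np|\le\varepsilon$ and $\beta-\lambda=\Omega(n)$. Write $y=\alpha v+h$ with $h\in H$, and choose the sign of $y$ so that $\alpha\ge0$. Then

$$(\beta-\lambda)\|h\|^2\le h^T(\bar L-\lambda I)y=h^T(\bar L-L)y\le\varepsilon\|h\|, \tag{13}$$

so $\|h\|=O(\varepsilon/n)$. By (11), the equation $Ly=\lambda y$ reads

$$(D-\lambda I)h=Ah-\alpha\big[(np-\lambda)v+S\delta\big]. \tag{14}$$

Every entry on the right is $O(\varepsilon/\sqrt n)$, since the rows of $A$ have norm at most $\sqrt n$ and $\alpha\le1/\|v\|$. On the left, (2) applied inside each community gives $\bar d_i\ge\beta-1$, so $d_i-\lambda=\Omega(n)$ uniformly in $i$. Therefore $\|h\|_\infty=O(\varepsilon n^{-3/2})$.

Since $\alpha\|v\|=\sqrt{1-\|h\|^2}$, every entry of $\|v\|y-v$ is $O(\varepsilon/n)$. Multiplying its two blocks by $n/n_2$ and $n/n_1$ gives (6).

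**Case 2.** By (5) and (12), $np-\lambda=\Omega(n)$. The inner product of (11) with $y$ gives

$$(\lambda-np)\,\mathbf 1^Ty_1=\delta^TSy. \tag{15}$$

The right side is $o(n)$ by (10). Hence $\mathbf 1^Ty_1=-\mathbf 1^Ty_2\to0$. This completes the proof of (a)–(c). ∎

Some remarks relate the theorem to [1].

- **The role of (10).** In [1], the term $\delta^TSy/n$ is dropped on passing to the limit. This needs an argument, because $y$ depends on $\delta$ and Cauchy–Schwarz bounds the term only by $O(1)$.
- **The critical point.** If $p^*\to p$, then (5) and (12) still give $\lambda_2(L)/n\to p$. As in [2, Corollary 4], nothing is asserted about $y$ there.
- **Detectability.** In Case 1, every optimal K-means partition equals $\{V_1,V_2\}$ for large $n$. In Case 2, every optimal partition misplaces at least $n_1n_2/(3n)-o(n)$ nodes. See Appendix C.
- **The norm in (6).** No norm is specified in [1]. The rate in (6) gives convergence in $\ell_q$ for every $q>2$. The Euclidean convention of [2] cannot be applied to this limit, since it fails for $q=2$ when $p>0$. See Appendix D.

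## IV. Upper and Lower Bounds and the Critical Value

Let $n_{\min}$ and $n_{\max}$ be the smaller and larger community sizes. From (4),

$$\lambda_*/n_{\max}\le p^*\le\lambda_*/n_{\min}.$$

This is (8), because $n+|n_1-n_2|=2n_{\max}$ and $n-|n_1-n_2|=2n_{\min}$. Part (d) follows. ∎

Likewise $\lambda_*+n_{\min}p\le\beta\le\lambda_*+n_{\max}p$. So in Case 2, (5) gives the eigenvalue bounds of [1]:

$$\Big|\frac{\lambda_2(L)}n-\frac p2-\frac{\lambda_*}n\Big|\le\frac{|n_1-n_2|\,p}{2n}+o(1). \tag{16}$$

For the examples in [1], the critical value is explicit at every size ratio.

- **Complete graphs.** Here $\lambda_2(L_k)=n_k$, so $p^*=1$.
- **Star graphs.** Here $\lambda_2(L_k)=1$, so $p^*=1/n_{\max}\to0$.
- **Stochastic block model.** Let community $k$ be an Erdős–Rényi graph with edge probability $p_k$. Its mean Laplacian is $p_k(n_kI-\mathbf 1\mathbf 1^T)$, and the proof of (9) applies to $A_k-\bar A_k$. Hence $\lambda_2(L_k)/n_k\to p_k$ and $p^*\to\min\{p_1,p_2\}$ almost surely.

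## V. Conclusion

The transition is a crossing of two eigenvalues of the mean Laplacian, and identity (11) transfers it to the Fiedler vector of the random network. Used row by row, the identity gives exact recovery below the critical value. Paired with the Fiedler vector, it gives vanishing community sums above the critical value.

## VI. Appendix

### A. Proof of (9)

We use two elementary facts, here and in Appendix B.

**Union bound.** Suppose that for each network we fix a deterministic list of $N$ pairs of vectors $(x,z)$, where $N$ may depend on the network. Then almost surely, for large $n$, all listed pairs satisfy

$$|x^TWz|\le\|x\|\,\|z\|\sqrt{\log(n^3N)}. \tag{17}$$

To see this, recall Hoeffding's inequality [19]. A sum of independent centered variables, lying in intervals of lengths $l_j$, exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/\sum_j l_j^2)$. For

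$$x^TWz=\sum_{i<j}W_{ij}(x_iz_j+x_jz_i),$$

the squared lengths sum to at most $2\|x\|^2\|z\|^2$. So (17) fails somewhere on the list with probability at most $2n^{-3}$. At most $n$ networks have $n$ nodes, so the Borel–Cantelli lemma applies.

**Rounding.** Let $x\in\mathbb R^r$ satisfy $\|x\|_1\le mt$, where $m$ is an integer. Round each coordinate toward zero to a multiple of $t$. The result $x'$ satisfies $\|x'\|\le\|x\|$ and $\|x-x'\|\le t\sqrt r$. It is one of at most $\binom{2r+m}{m}$ vectors, since the positive and negative parts of $x'/t$ are $2r$ nonnegative integers with sum at most $m$.

Now (17), applied to the $n$ pairs $(e_i,\mathbf 1)$, gives $\|\delta\|_\infty\le2\sqrt{n\log n}$.

Next take a unit vector $x$ with $|x^TWx|=\|W\|$, and round it with $t=1/(4\sqrt n)$ and $m=4n$. Then

$$|x^TWx-x'^TWx'|=|(x-x')^TW(x+x')|\le\|W\|/2.$$

There are at most $\binom{6n}{4n}\le64^n$ possible $x'$. So (17) gives $\|W\|\le2\sqrt{\log(n^364^n)}\le5\sqrt n$ for large $n$. Finally, $\|\delta\|=\|W\mathbf 1\|\le5n$. ∎

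### B. Proof of (10)

We show that, outside a few nodes, $y$ is close to a member of a short deterministic list. If $p\in\{0,1\}$ then $\delta=0$, so assume $0<p<1$. Fix an integer $R\ge8$. All estimates below hold almost surely for large $n$.

**Step 1: most expected degrees are far above $\lambda$.** Let $B$ be a deterministic set of $\lceil\sqrt n\rceil$ nodes with the smallest expected degrees. At least half of them lie in one community. Their fluctuations $\delta_j$ are independent centered binomial variables with variance of order $n$. By the de Moivre–Laplace theorem, each is below $-R^2\sqrt n-1$ with probability at least some constant $\eta>0$.

The probability that none of them is that low is at most $(1-\eta)^{\sqrt n/2}$, which is summable over the networks. So by (2), some $j\in B$ has $\lambda\le d_j+1\le\bar d_j-R^2\sqrt n$. With $\ell=\lfloor\lambda\rfloor\in\{0,\dots,n\}$, the choice of $B$ gives

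$$\bar d_i-\ell\ge R^2\sqrt n\qquad\text{for all } i\notin B. \tag{18}$$

**Step 2: round the eigenvalue equation.** Fix an orthogonal diagonalization $\bar A=Q\Lambda Q^T$. Put $a=\Lambda Q^Ty$ and $b=\operatorname{diag}(\delta)y$. Then $Ly=\lambda y$ becomes

$$(\bar D-\ell I)y=Qa-b+Wy+(\lambda-\ell)y. \tag{19}$$

By Cauchy–Schwarz, $\|a\|_1\le\|\bar A\|_F\le n$ and $\|b\|_1\le\|\delta\|\le5n$, where $\|\cdot\|_F$ is the Frobenius norm. Round $(a,b)\in\mathbb R^{2n}$ to $(a',b')$ with $t=R$ and $m=\lceil6n/R\rceil$, and define

$$z_i=\frac{(Qa'-b')_i}{\bar d_i-\ell}\quad(i\notin B),\qquad z_i=0\quad(i\in B). \tag{20}$$

Let $y_B$ agree with $y$ on $B$ and vanish elsewhere. Rounding moves each of $a,b$ by at most $R\sqrt n$. So (9), (18) and (19) give

$$\|y-y_B-z\|\le\frac{2R\sqrt n+5\sqrt n+1}{R^2\sqrt n}\le\frac8R. \tag{21}$$

In particular $\|z\|\le2$.

**Step 3: count.** The vector $z$ is determined by $(\ell,a',b')$. It therefore belongs to a deterministic list of length

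$$N\le(n+1)\binom{4n+m}{m}\le(n+1)(eR)^m,$$

where we used $\binom km\le(ek/m)^m$. Split $y$ as $y_B+(y-y_B-z)+z$, and apply (17) to the pairs $(\mathbf 1,Sz)$. This gives

$$|\delta^TSy|\le\sqrt{|B|}\,\|\delta\|_\infty+\frac8R\|\delta\|+2\sqrt{n\log(n^3N)}.$$

By (9), almost surely,

$$\limsup\frac{|\delta^TSy|}{n}\le\frac{40}R+2\sqrt{\frac{6\log(eR)}R}.$$

Letting $R\to\infty$ through the integers proves (10). None of the exceptional events depends on the choice of $y$. ∎

### C. Proof of the detectability statements

In Case 1, the true partition has K-means cost $\|h\|^2=o(1)$, so an optimal partition does too. Each community therefore has an entry within $o(n^{-1/2})$ of an optimal centroid. By (6), all its entries are that close to the same centroid, and the entries of the two communities are $\Omega(n^{-1/2})$ apart. An optimal partition assigns each entry to its nearest centroid, so it is $\{V_1,V_2\}$.

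For Case 2, let $y(T)$ be the sum of $y$ over a set $T$, and put $f(T)=|T|(n-|T|)/n$. The partition $\{T,T^c\}$ has cost $1-y(T)^2/f(T)$. Let $T$ be either part of an optimal partition, and put $\Phi=y(T)^2/f(T)$. Optimality gives $|y(U)|\le\sqrt{\Phi|U|}$ for every set $U$. Taking singletons shows that $\Phi\ge1/n$.

With $s=|T\triangle V_1|$, (7) yields

$$\sqrt{\Phi f(T)}\le|y(V_1)|+|y(T\setminus V_1)|+|y(V_1\setminus T)|\le o(1)+\sqrt{2\Phi s}.$$

Hence $f(T)\le2s+o(n)$. Also $f(T)\ge n_1n_2/n-s$, because moving one node changes $f$ by at most $1$. Thus $s\ge n_1n_2/(3n)-o(n)$. ∎

### D. Proof that the limit in (6) fails in the Euclidean norm

Let $0<p<\liminf p^*$. Then $p<1$ by (2). The $\delta_i$ with $i\in V_1$ are independent. By the normal approximation and Hoeffding's inequality, almost surely $\Omega(n)$ of them exceed $\sqrt n$ and $\Omega(n)$ of them are below $-\sqrt n$. Since $v$ is constant on $V_1$, (11) gives $\|(L-\lambda I)v\|=\Omega(n)$.

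The matrix $L-\lambda I$ has norm $O(n)$ and annihilates $y$. Hence $\|v\|y-v$ has Euclidean norm $\Omega(1)$, and the two error vectors in (6) cannot both tend to zero in that norm. ∎
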